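# Sharp Limits of Kernel Adjustment in Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine how far the kernel estimator of a conditional density, for real covariate and response, can be improved by fitting its nonnegative kernels to the sample. The same kernels are used at every point. The conditional and design densities are assumed bounded below and Hölder of known order $s>2$ near a square. For covariate kernels with support in $[-h,h]$ and height at most $A/h$, where $A\ge1$ and $n^{-1}\log n\le h\le1/\log n$, the best worst-case $L^p$ risk on the square, $1\le p<\infty$, has exact order $n^{-1/3}A^{-1/p}+n^{-s/(2s+2)}$. Thus kernels with bounded $A$ cannot improve the classical rate, while a tall symmetric probability kernel attains the minimax rate for every such $s$. This kernel oscillates extremely fast. We show that attaining the bound $n^{-1/3}A^{-1/2}$ in $L^2$, with $A\to\infty$ and $nh\to\infty$, requires total variation exponential in $n$.*

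**Key words:** Conditional Density Estimation, Adjusted Kernel, Lower Bound, Kronecker's Theorem.

**AMS Subject Classifications:** 62G07, 62G20

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent observations in $\mathbb R^2$ with density $g(x)f(y|x)$. For $z=(x,y)$ we also write $f(z)=f(y|x)$, with $f=0$ where $g=0$. Any two probability densities $K$ and $H$, with the bandwidths absorbed in them, define the estimator

$$\hat f_{K,H}(y|x)=\frac{\sum_iK(x-X_i)H(y-Y_i)}{nD_K(x)},\qquad D_K(x)=\frac1n\sum_iK(x-X_i),\tag{1}$$

where $0/0=0$. For symmetric kernels of fixed shape and bandwidth $h$, the bias has order $h^2$ and the variance has order $(nh^2)^{-1}$; see [11]. Balancing them gives an error of order $n^{-1/3}$.

Srihera and Stute [14] proposed to take the shape of the kernel from the sample. Eichner and Stute [10] carried this idea to regression, and Chakhchoukh and Yahia [4] to conditional densities. Given a pilot kernel $k^0$, and writing $k^0_b=b^{-1}k^0(\cdot/b)$, the estimator of [4] is (1) with

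$$K(u)=\frac1n\sum_jk^0_{h^2/\sigma}\Big(u-\frac h\sigma(X_j-\theta)\Big).\tag{2}$$

The rate stated in [4] is again $n^{-1/3}$. We ask whether any other adjustment of the kernels does better.

The closest lower bounds concern nonrandom kernels: see Devroye and Penrod [7] and Devroye [6] for densities, and Bertin et al. [1] for conditional densities. They do not apply when the whole kernel may be fitted to the noise. Estimators outside the class (1) do reach faster rates [9, 13]. In particular, Doosti and Hall [8] obtained high-order accuracy from nonnegative kernels by *tilting*, that is, by giving the observations unequal weights so as to imitate a high-order estimator. A regression version is in [3]. We use their idea, although (1) has no weights to choose.

In this paper we show that a kernel can produce such weights by itself. Suppose that $\log K$ contains a fast triangular wave. For most $x$, the shift by $X_i$ multiplies the exponential of this wave by a factor depending only on $i$, and the common factor cancels in (1). By Kronecker's theorem, the frequency of the wave can be chosen to prescribe all $n$ factors at once.

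We also find the exact limit of the improvement. For $A\ge1$, let $\mathcal K_n(A)$ be the set of probability densities $K$ such that

$$\operatorname{supp}K\subset[-h,h]\quad\text{and}\quad K\le A/h\qquad\text{for some }h\in[n^{-1}\log n,\ 1/\log n].\tag{3}$$

Under the smoothness and positivity assumptions of Section 2.2, the best worst-case $L^p$ risk of (1), over all data-dependent $K\in\mathcal K_n(A)$ and $H$, has order $n^{-1/3}A^{-1/p}+n^{-s/(2s+2)}$. Throughout, kernels may depend on all the $X_i$ and $Y_i$, but not on the point $(x,y)$.

Section 2 contains the construction, the matching lower bound, and a bound on the oscillation that is needed. Section 3 applies the lower bound to (2) and to nonrandom kernels.

## 2. Main Results

### 2.1. The proposed estimator

Fix $s>2$ and $A\ge1$, and let $r$ be the largest integer below $s$. Let $k\le1$ be an even $C^\infty$ probability density, supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put

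$$h=n^{-1/6},\qquad\lambda=n^{-1/(2s+2)},\qquad\delta=2/\lceil n^{1/5}\rceil.$$

Let $\mu$ be the law of $Z_1$ and $\mu_n$ the empirical measure. Let $S_+$ and $S_-$ be the sets of even and odd indices, and let $\mu_\pm$ put mass $2/n$ at each $Z_i$ with $i\in S_\pm$.

**A target measure.** Define $\beta_0=1,\ \beta_1=0,\dots,\beta_r$ by the triangular system

$$\sum_{j\le i}\binom ij\beta_j\int u^{i-j}k(u)\,du=0,\qquad1\le i\le r.$$

Let $L(u)=P(u/\lambda)k_\lambda(u)$, where $P$ is the polynomial of degree at most $r$ for which $\int u^jL=\beta_jh^j$, $0\le j\le r$. Its coefficients are bounded in $n$, because $h\le\lambda$. The function $G=k_h*L$ has integral one, and its moments of orders $1,\dots,r$ vanish. Let $q$ be the signed measure with density

$$\frac1n\sum_iL(x-X_i)L(y-Y_i).\tag{4}$$

With $\alpha=e$, $\beta=1/e$ and $d_\pm=q-\mu_\pm$, set

$$m_\pm=\pm\frac{(\alpha^2+\beta^2)d_\pm+2\alpha\beta\,d_\mp}{\alpha^2-\beta^2}.\tag{5}$$

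Substitution gives

$$\alpha(\mu_++m_+)+\beta(\mu_-+m_-)=\beta(\mu_+-m_+)+\alpha(\mu_--m_-)=(\alpha+\beta)q.\tag{6}$$

The two identities will serve the rising and the falling parts of the wave.

**The weights.** Divide $[-\frac12,\frac32]$ into intervals $I_j$ of length $\delta$. The *cells* are the squares $I_j\times I_l$ and the outer sets $I_j\times(\mathbb R\setminus[-\frac12,\frac32])$. On a cell $\Delta$, let $v_\Delta$ be the vector of monomials of degree below 25 in the coordinates rescaled to $[0,1]$. On outer cells only the coordinate $x$ is used. For $i\in S_\pm$ with $Z_i\in\Delta$, put

$$\gamma_i=v_\Delta(Z_i)^{\top}\Big(\int_\Delta v_\Delta v_\Delta^{\top}\,d\mu_\pm\Big)^{-1}\int_\Delta v_\Delta\,dm_\pm.\tag{7}$$

Put $\gamma_i=0$ if $Z_i$ is in no cell or the matrix is singular. Let $a_i=\pm1+\gamma_i$ for $i\in S_\pm$.

**The kernel.** Let $C_0=2e/\min_{|u|\le1/2}k(u)$ and $M=A/C_0$. If $M<5$, take $K^*=k_h$.

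Otherwise, fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Let $T$ be the even $2M$-periodic function with $T(0)=0$ and $T'(\tau)=\chi(\tau)\chi(M-\tau)$ on $[0,M]$. Put $N=\lceil nM\rceil^4$ and $\Lambda=(2N+1)^n$. Let $t$ be the smallest maximizer on $[n,n+\Lambda^3]$ of

$$\prod_{i=1}^n\cos^{2N}\Big\{\pi\Big(tX_i-\frac{a_i}{2M}\Big)\Big\}.\tag{8}$$

With $\zeta$ the normalizing constant, define

$$K^*(u)=\zeta^{-1}k_h(u)\exp\{-T(2Mtu)\}.\tag{9}$$

The proposed estimator is $f_n^*=\hat f_{K^*,k_h}$. It depends only on the sample, $s$ and $A$.

### 2.2. Asymptotic properties

Let $Q=[0,1]^2$, let $\|\cdot\|_p$ be the norm of $L^p(Q)$, and let $V(K)$ be the total variation of the function $K$. Fix $B>3$. We use the following assumptions.

$(A_1)$: $g\le B$ on $\mathbb R$, $g\ge1/B$ on $[-1,2]$, and $f\ge1/B$ on $[-1,2]^2$.

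$(A_2)$: On $[-1,2]$ and $[-1,2]^2$ respectively, the derivatives of $g$ and $f$ of orders $0,\dots,r$ are bounded by $B$. Those of order $r$ are Hölder with exponent $s-r$ and constant $B$.

$(A_3)$: At some interior point $z_0$ of $Q$, the Hessian of $f$ is negative definite, and $\sup_{|z-z_0|\ge\epsilon}f(z)<f(z_0)$ for every $\epsilon>0$.

Let $\mathcal P$ be the class of laws satisfying $(A_1)$ and $(A_2)$. Assumption $(A_3)$ is needed only for lower bounds at an individual law. All three hold, for small $\epsilon>0$, in the model

$$g=\tfrac13\ \text{ on }[-1,2],\qquad f(y|x)=\tfrac13+\epsilon\varphi_1(x)\varphi_2(y)\ \text{ on }[-1,2]^2.\tag{10}$$

Here $\varphi_1,\varphi_2\in C_c^\infty(0,1)$ each have a unique, nondegenerate global maximum, $\varphi_1\ge0$, and $\int\varphi_2=0$.

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $A$, $K$ or $H$.

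**Theorem 2.1.** *Let $1\le p<\infty$. There is $n_0$ such that, for all $n\ge n_0$ and $A\ge1$, the kernel $K^*$ is even, infinitely differentiable, belongs to $\mathcal K_n(A)$, and satisfies $V(K^*)\le(nA)^{Cn}$. Moreover,*

$$\sup_{\mathcal P}E\|f_n^*-f\|_p\le C\big(n^{-1/3}A^{-1/p}+n^{-s/(2s+2)}\big).$$

*Proof.* Assume first that $M\ge5$. The function $T(2Mtu)$ is nonnegative, has period $1/t\le1/n$, and is at most 1 on a fraction at least $1/M$ of each period. Integration over $[-h/2,h/2]$ gives $\zeta\ge1/(C_0M)$, so that $K^*\le A/h$. Also

$$V(K^*)\le2h\sup|(K^*)'|\le CM(h^{-1}+Mt)\le(nA)^{Cn}.$$

*Step 1: residuals.* For a finite signed measure $m$ and $z\in Q$, put

$$Rm(z)=\int k_h(x-x')\{k_h(y-y')-f(z)\}\,dm(x',y').$$

By (4), $Rq(z)=n^{-1}\sum_iG(x-X_i)\{G(y-Y_i)-f(z)\}$. The kernel $G$ is bounded by $C/\lambda$ and supported in $[-2\lambda,2\lambda]$. Taylor's formula, applied to $gf$ and $g$, shows that $Rq(z)$ and $R\mu_\pm(z)$ have means $O(\lambda^s)$ and $O(h^2)$. By Rosenthal's inequality, their central absolute $p$th moments are $O((n\lambda^2)^{-p/2})$ and $O((nh^2)^{-p/2})$. Hence

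$$E\|Rq\|_p\le Cn^{-s/(2s+2)},\qquad E\|R\mu_\pm\|_p\le Cn^{-1/3}.\tag{11}$$

*Step 2: matching moments.* Squares have $\mu$-mass of order $\delta^2$, and outer cells have $\mu$-mass of order $\delta$. We claim that, with probability at least $1-1/n$,

$$\Big|\int_\Delta v\,d(m-\mu)\Big|\le n^{-1/4}\mu(\Delta),\qquad m\in\{q,\mu_+,\mu_-\},\tag{12}$$

for every cell $\Delta$ and every entry $v$ of $v_\Delta v_\Delta^\top$.

The moments of $L$ show that the mean measure $Eq$ has density $gf+O(n^{-1/3})$ on $[-\frac12,\frac32]^2$. Its first marginal has density $g+O(n^{-1/3})$ on $[-\frac12,\frac32]$. Also $E\mu_\pm=(1+O(1/n))\mu$. The integral in (12) therefore has mean $O(n^{-1/3}\mu(\Delta))$; for an outer cell, subtract the squares from the whole column.

Up to a bounded factor, $\int_\Delta v\,dm$ is an average of at least $\lfloor n/2\rfloor$ independent variables, each bounded by $C$ and with mean absolute value at most $C\mu(\Delta)$. By Bernstein's inequality, each inequality in (12) fails with probability at most $2\exp(-cn^{1/2}\delta^2)\le2\exp(-cn^{1/10})$. A union bound proves the claim.

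Suppose that (12) holds. Write $m\simeq m'$ if $\int_\Delta v_\Delta\,d(m-m')=0$ for every cell. By $(A_1)$ and (12), the matrix being inverted in (7) has least eigenvalue at least $c\mu(\Delta)$. The last integral in (7) is $O(n^{-1/4}\mu(\Delta))$. Thus, if $\nu_\pm$ puts mass $2\gamma_i/n$ at $Z_i$ for $i\in S_\pm$, then

$$\max_i|\gamma_i|\le Cn^{-1/4},\qquad\nu_\pm\simeq m_\pm.$$

The integrand defining $R$ vanishes outside the cells and depends only on $x'$ on outer cells. On each cell it is within $Ch^{-2}(\delta/h)^{25}\le Cn^{-1/2}$ of a linear combination of the entries of $v_\Delta$. So, for measures of bounded total variation norm,

$$m\simeq m'\quad\Longrightarrow\quad\|Rm-Rm'\|_\infty\le Cn^{-1/2}.\tag{13}$$

Since $\delta=o(h)$, the case $v=1$ of (12) also gives, uniformly on $Q$,

$$c\le\int k_h(x-x')\,d\mu_n\le C,\qquad\int k_h(x-x')k_h(y-y')\,d\mu_n\le C.\tag{14}$$

*Step 3: the frequency.* We use the classical averaging proof of Kronecker's theorem (compare [2]). For a nonzero integer vector $(j_1,\dots,j_n)$, the variable $\sum_ij_iX_i$ has density at most $B$. With probability at least $1-2B/\Lambda$, therefore, $|\sum_ij_iX_i|\ge\Lambda^{-2}$ for all nonzero vectors with $\max_i|j_i|\le N$.

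Expand (8) in the exponentials $\exp(2\pi\mathrm it\sum_ij_iX_i)$. The moduli of the coefficients sum to one, and the constant term is at least $1/\Lambda$. Whatever the $a_i$, the mean of (8) over $[n,n+\Lambda^3]$ is then at least $1/\Lambda-1/(\pi\Lambda)\ge1/(2\Lambda)$.

Recall that $\cos^2(\pi u)\le e^{-\pi^2u^2}$ for $|u|\le\frac12$. At the maximizer, each $tX_i-a_i/(2M)$ is thus within $\{\log(2\Lambda)/(\pi^2N)\}^{1/2}$ of an integer. This is at most $1/(2Mn)$ for large $n$, uniformly in $M\ge5$. Hence

$$2MtX_i\equiv a_i+\eta_i\pmod{2M},\qquad|\eta_i|\le1/n.\tag{15}$$

*Step 4: the error.* Suppose that (12) and (15) hold. Fix $z\in Q$ and put $\tau=2Mtx$. Up to a factor common to all $i$, the value $K^*(x-X_i)$ equals $k_h(x-X_i)W_i$, where

$$W_i=\exp\{T(\tau)-T(\tau-a_i-\eta_i)\}\ge e^{-2}.$$

Since $|T'|\le1$, $|T''|\le C$ and $\gamma_i^2\le Cn^{-1/2}$,

$$W_i=e^{T(\tau)-T(\tau\mp1)}\{1+T'(\tau\mp1)\gamma_i\}+O(n^{-1/2}),\qquad i\in S_\pm.$$

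By (14), it follows that $|f_n^*(z)-f(z)|\le C|Rm_\tau(z)|+Cn^{-1/2}$, where

$$m_\tau=\sum_\pm e^{T(\tau)-T(\tau\mp1)}\{\mu_\pm+T'(\tau\mp1)\nu_\pm\}.$$

If $\tau\in[2,M-2]$ modulo $2M$, then $m_\tau=\alpha(\mu_++\nu_+)+\beta(\mu_-+\nu_-)$. If $-\tau\in[2,M-2]$ modulo $2M$, then $m_\tau=\beta(\mu_+-\nu_+)+\alpha(\mu_--\nu_-)$. In both cases (6) gives $m_\tau\simeq(\alpha+\beta)q$.

For any other $\tau$, (5) shows that $m_\tau$ is equivalent under $\simeq$ to a combination of $q$, $\mu_+$ and $\mu_-$ with bounded coefficients. With $\mathcal E=\{x:\operatorname{dist}(2Mtx,M\mathbb Z)<2\}$, we obtain from (13)

$$|f_n^*-f|\le C\big\{|Rq|+\mathbf 1_{\mathcal E}(x)\,(|R\mu_+|+|R\mu_-|)+n^{-1/2}\big\}.\tag{16}$$

Divide $[0,1]$ into $n$ equal intervals. Since $t\ge n$, the set $\mathcal E$ occupies a fraction at most $8/M$ of each. On each of them $R\mu_\pm(\cdot,y)$ varies by at most $Ch^{-3}/n=Cn^{-1/2}$. Therefore

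$$\|\mathbf 1_{\mathcal E}R\mu_\pm\|_p\le(8/M)^{1/p}\|R\mu_\pm\|_p+Cn^{-1/2}.$$

The event on which (12) or (15) fails has probability at most $2/n$, and $|f_n^*-f|\le h^{-1}+B$ always holds on $Q$. The result now follows from (11) and (16).

If $M<5$, then $A$ is bounded, and (14) gives $|f_n^*-f|\le C|R\mu_n|$. The result again follows from (11). ■

In (16), the classical error survives only on a thin set, which contains the high peaks of the denominator. The next theorem shows that the error weighted by the denominator cannot be reduced in order. It holds for all kernels at once, so they may even be chosen with knowledge of $f$.

**Theorem 2.2.** *Under $(A_1)$–$(A_3)$, there are $c,\rho>0$ such that, with probability tending to one,*

$$\int_QD_K(x)\,|\hat f_{K,H}(z)-f(z)|\,dz\ge cn^{-1/3}\tag{17}$$

*simultaneously for all probability densities $K$ and $H$ with $\int_{-\rho}^\rho K\ge\frac12$. In particular, all these kernels satisfy $\|\hat f_{K,H}-f\|_\infty\ge cn^{-1/3}$.*

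*Proof.* For a bounded function $\phi$ supported in $Q$, and $w=(u,v)$, put

$$\bar\phi(x)=\int\phi(x,y)f(y|x)\,dy,\qquad\Phi_\phi(w)=\frac1n\sum_i\{\phi(Z_i+w)-\bar\phi(X_i+u)\}.$$

A change of variables gives

$$\int_Q\phi\,D_K(\hat f_{K,H}-f)=\iint K(u)H(v)\Phi_\phi(u,v)\,du\,dv.\tag{18}$$

We construct one random $\phi$ that makes the right side large for all the kernels considered.

*Step 1: a test for the bias.* As in the saturation theory of positive operators [5], we work near a maximum. Choose $\rho\in(0,\frac14)$ and $a>0$ so that the disc $|z-z_0|\le2\rho$ lies in $Q$ and $-\nabla^2f\ge2aI$ on it. Let $b_0=\sup_{|z-z_0|\ge\rho/2}f(z)$, take $b\in(b_0,f(z_0))$, and set

$$F=(f-b)_+^3,\qquad\phi_0=F/g.$$

Both functions are $C^2$ and supported in $|z-z_0|\le\rho/2$. Define

$$J(w)=-E\Phi_{\phi_0}(w)=\int F(z)\frac{g(x-u)}{g(x)}\{f(z)-f(z-w)\}\,dz.$$

If $|w|\le\rho$, the expression in braces is at least $w\cdot\nabla f(z)+a|w|^2$. The ratio is at least $B^{-2}$ and differs from 1 by at most $B^2|w|$. Since $\int F\nabla f=\frac14\int\nabla(f-b)_+^4=0$,

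$$J(w)\ge|w|^2\int F\,(aB^{-2}-B^2|\nabla f|).$$

Fix $b$ so close to $f(z_0)$ that $|\nabla f|\le a/(2B^4)$ on the support of $F$.

If $|w|>\rho$, then $f(z-w)\le b_0$ on that support, so $J(w)\ge(b-b_0)\int\phi_0(z)g(x-u)\,dz$. As $f\le f(z_0)$ everywhere, the two cases give

$$\begin{aligned}J(w)&\ge c\min(1,|w|^2)&&\text{if }|u|\le\rho,\\J(w)&\ge c\,E\phi_0(Z_1+w)&&\text{if }|w|>\rho.\end{aligned}\tag{19}$$

The bivariate empirical distribution function has uniform error $O_P(n^{-1/2})$ [12]. Integration by parts therefore gives, uniformly in $w\in\mathbb R^2$,

$$\Phi_{\phi_0}(w)=-J(w)+O_P(n^{-1/2}),\qquad\int\phi_0(z+w)\,d(\mu_n-\mu)(z)=O_P(n^{-1/2}).\tag{20}$$

*Step 2: a test for the noise.* Take a $C^\infty$ function $\psi$ supported in the unit disc, with $\int|\psi|=1$ and

$$\int\psi(x,y)\,dy=\int y\,\psi(x,y)\,dy=0\qquad\text{for every }x.$$

For a constant $\kappa>0$ to be chosen, put

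$$\ell=\kappa n^{-1/6},\qquad\varepsilon_n=(\ell\sqrt n)^{-1}=\kappa^{-1}n^{-1/3},\qquad\psi_\ell=\ell^{-2}\psi(\cdot/\ell).$$

Note that $\ell^2=\kappa^3\varepsilon_n$. The constants in this step do not depend on $\kappa$, once $n$ is large enough.

Let $U$ be a closed disc about $z_0$ on which $\phi_0>0$. Define

$$S(z)=\int\psi_\ell(z'-z)\,d(\mu_n-\mu)(z'),\qquad\phi_1(z')=\int_U\psi_\ell(z'-z)\operatorname{sgn}S(z)\,dz.$$

Then $|\phi_1|\le1$, and $|\phi_1|\le C\phi_0$ for large $n$. Uniformly on $Q$,

$$ES^2\ge c\varepsilon_n^2,\qquad ES^4\le C\varepsilon_n^4,\qquad E|\nabla S|^2\le C\varepsilon_n^2/\ell^2.$$

Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge c\varepsilon_n$.

Replacing one observation changes $\int_U|S|$ and $\ell\int_Q|\nabla S|$ by at most $C/n$. By the Efron–Stein inequality, their variances are $O(1/n)=o(\varepsilon_n^2)$. So there is $c_1>0$ such that, with probability tending to one,

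$$\int_U|S|\ge c_1\varepsilon_n,\qquad\int_Q|\nabla S|\le C\varepsilon_n/\ell.$$

Taylor's formula in $y$ and the two vanishing moments of $\psi$ give $|\bar\phi_1|\le C\ell^2$. They also give $|\int\psi_\ell(z'-z)\,d\mu(z')|\le C\ell^2$ for $z\in Q$. Consequently, for $|w|\le\rho$,

$$\Phi_{\phi_1}(w)\ge\int_US(z-w)\operatorname{sgn}S(z)\,dz-C\ell^2\ge\varepsilon_n\big(c_1-C|w|/\ell-C\kappa^3\big).\tag{21}$$

For $|w|>\rho$, the bound $|\phi_1|\le C\phi_0$, together with (19) and (20), gives uniformly

$$\Phi_{\phi_1}(w)\ge-CJ(w)-C\kappa^3\varepsilon_n-O_P(n^{-1/2}).\tag{22}$$

*Step 3: combining the tests.* Fix $\kappa$ so that $C\kappa^3\le c_1/10$ in (21) and (22). By the inequality between arithmetic and geometric means,

$$C\varepsilon_n|w|/\ell\le c_1\varepsilon_n/10+C'\kappa^{-3}|w|^2.$$

Let $\phi=\phi_1-\Gamma\phi_0$, with $\Gamma$ a large constant. By (19)–(22), with probability tending to one,

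$$\Phi_\phi(w)\ge0.7\,c_1\varepsilon_n\quad\text{whenever }|u|\le\rho,\qquad\Phi_\phi(w)\ge-0.2\,c_1\varepsilon_n\quad\text{for all }w.$$

The right side of (18) is then at least $c_1\varepsilon_n/4$. Since $|\phi|$ is bounded by a constant, (17) follows. The last assertion holds because $\int_QD_K\le1$. ■

### 2.3. Optimal choice of height and oscillation

We need one elementary fact. If $g\le B$, then with probability tending to one,

$$\#\{i:X_i\in I\}\le Cn|I|\quad\text{for all intervals }I\text{ with }|I|\ge n^{-1}\log n.\tag{23}$$

To see this, divide the line into intervals of length $n^{-1}\log n$, with probabilities $\pi_j$. The probability that one of them contains at least $l=\lceil e^2B\log n\rceil$ points is at most $\sum_j(en\pi_j/l)^l\le en\,e^{-(l-1)}$, which tends to zero.

**Theorem 2.3.** *Let $1\le p<\infty$. There is $n_0$ such that, uniformly in $n\ge n_0$ and $A\ge1$,*

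$$\inf_{K,H}\ \sup_{\mathcal P}E\|\hat f_{K,H}-f\|_p\ \asymp\ n^{-1/3}A^{-1/p}+n^{-s/(2s+2)}.$$

*The infimum is over all measurable rules that assign to the sample a kernel $K\in\mathcal K_n(A)$ and a probability density $H$.*

*Proof.* The upper bound is Theorem 2.1.

For the first term of the lower bound, take the model (10). For large $n$, every $K\in\mathcal K_n(A)$ is supported in $[-\rho,\rho]$. On the event (23) it satisfies $D_K\le CA$. Since $\|D_K\|_1\le1$, the norm of $D_K$ with exponent conjugate to $p$ is at most $(CA)^{1/p}$. Hölder's inequality and (17) give

$$\|\hat f_{K,H}-f\|_p\ge cn^{-1/3}A^{-1/p}$$

for all $A$, $K$ and $H$, on one event whose probability tends to one.

The second term is the usual minimax bound. Place order $\lambda^{-2}$ disjoint discs of radius $\lambda$, with centres $z_j$, in $Q$. Take $g=\frac13$ on $[-1,2]$ and

$$f(z)=\tfrac13+\epsilon\lambda^s\sum_j\omega_j\,\psi\big((z-z_j)/\lambda\big)\ \text{ on }[-1,2]^2,\qquad\omega_j=\pm1.$$

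These laws belong to $\mathcal P$ for small $\epsilon$. Changing one sign changes $f$ by order $\lambda^{s+2}$ in $L^1$. The Kullback–Leibler divergence between the two sample laws is at most $Cn\lambda^{2s+2}=C$.

Assouad's lemma [15, Theorem 2.12] states that, under such a divergence bound, every estimator of the signs misses on average a fixed fraction of them for some $\omega$. Estimating each sign by the closer alternative in $L^1$ on its disc shows that every estimator of $f$ has worst-case $L^1$ risk at least $c\lambda^s$. Finally, $\|\cdot\|_p\ge\|\cdot\|_1$. ■

Thus kernel adjustment reaches the minimax rate over $\mathcal P$ exactly when $A$ is at least of order $n^{p(s-2)/(6s+6)}$. For $p=2$, the choice $A=n^{1/3}$ suffices for every $s>2$.

The kernel (9) has a very high frequency. The next result shows that a good kernel needs oscillation as well as height.

**Theorem 2.4.** *Under $(A_1)$–$(A_3)$, with probability tending to one,*

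$$\|\hat f_{K,H}-f\|_2\ge cn^{-1/3}\Big\{1+\frac A{nh}+\frac{A\log(n+V(K))}n\Big\}^{-1/2}$$

*simultaneously for all $A\ge1$, all $h$ and $K$ as in (3), and all probability densities $H$.*

*Proof.* We may assume that $V=V(K)<\infty$. After doubling $A$, we may round $h$ up to a power of $\frac12$, which leaves $O(\log n)$ values of $h$.

Divide $[-1,2]$ into $3/h$ intervals of length $h$. Let $n_j$ be the number of $X_i$ in the $j$th interval. Let $\nu_j$ be the empirical measure of the $X_i$ restricted to that interval, minus $n_j/n$ times the conditional law of $X$ given that interval.

On the event (23), $n_j\le Cnh$, so the subtracted measures have uniformly bounded densities. The supports of the functions $K*\nu_j$ have bounded overlap. Writing $\mathcal F$ for the Fourier transform, Plancherel's identity gives

$$\|D_K\|_2^2\le C+C\int|\mathcal FK(\xi)|^2\,\Sigma(\xi)\,d\xi,\qquad\Sigma(\xi)=\sum_j|\mathcal F\nu_j(\xi)|^2.\tag{24}$$

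Condition on which interval contains each $X_i$, with all $n_j\le Cnh$. The variables $\mathcal F\nu_j(\xi)$ are then independent and centred. Hoeffding's inequality gives $E\exp\{cn|\mathcal F\nu_j(\xi)|^2/h\}\le2$ for a small $c$. Hence, conditionally,

$$P\big\{cn\Sigma(\xi)/h>3/h+4\log(n+|\xi|)\big\}\le(n+|\xi|)^{-4}.$$

Sum this over $\xi\in n^{-1}\mathbb Z$ and over $h$, and use the deterministic bound $|\Sigma'|\le16$. With probability tending to one,

$$\Sigma(\xi)\le Cn^{-1}\{1+h\log(n+|\xi|)\}\qquad\text{for all }\xi\text{ and }h.$$

In (24), use this bound and $\int K^2\le A/h$ on $|\xi|\le V^2$. On the complement, use $\Sigma\le4$ and $|\mathcal FK(\xi)|\le V/|\xi|$. This gives

$$\|D_K\|_2^2\le C\Big\{1+\frac A{nh}+\frac{A\log(n+V)}n\Big\}.$$

The theorem follows from (17) and the Cauchy–Schwarz inequality. ■

If $A\to\infty$ and $nh\to\infty$, an $L^2$ error of at most $Cn^{-1/3}A^{-1/2}$ therefore forces $\log V(K)\ge cn$, on an event whose probability tends to one. For $A\le n^{1/3}$, the kernel (9) has $\log V(K^*)\le Cn\log n$. The two bounds on $\log V$ differ only by a logarithmic factor.

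## 3. Comparison Study

We now compare $f_n^*$ with two earlier types of estimator, under $(A_1)$–$(A_3)$. In both cases $H$ may be any data-dependent probability density.

**The adjusted kernel (2).** Let $k^0$ be a bounded, symmetric, unimodal density. Let $h\le1$, $\sigma$ and $\theta$ be chosen from the data once for the whole square, with

$$h^2/\sigma\ge n^{-1}\log n,\qquad h/\sigma=o_P(1),\qquad\theta=O_P(1).$$

Given the sample, $K$ is the density of $(h/\sigma)(X^*-\theta+h\xi)$, where $X^*$ is drawn from the $X_i$ and $\xi$ is independent with density $k^0$. Hence $\int_{-\rho}^\rho K\to1$ in probability.

Moreover, $D_K$ is an average of translates of the ordinary kernel density estimator with bandwidth $h^2/\sigma$. On the event (23), it is therefore at most $C\sum_{j\ge0}k^0(j)<\infty$. Theorem 2.2 gives $\|\hat f_{K,H}-f\|_1\ge cn^{-1/3}$ with probability tending to one. So no such tuning improves the rate of [4]. A separate choice of $\sigma$ at each point, which is also considered in [4], lies outside the class (1) and is not covered.

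**Nonrandom kernels.** Suppose that $K\le n$ does not depend on the sample and that $\int_{-\rho}^\rho K\ge\frac12$. Then $E\|D_K\|_2^2\le B^2+B$. Markov's inequality, the Cauchy–Schwarz inequality and (17) give $E\|\hat f_{K,H}-f\|_2\ge cn^{-1/3}$.

Table 1: Bounds on $E\|\hat f-f\|_2$ under $(A_1)$–$(A_3)$ with $s=4$, for large $n$.

| Covariate kernel | Risk |
|---|---|
| Nonrandom, as above | $\ge cn^{-1/3}$ |
| Adjusted kernel (2), tuned as above | $\ge cn^{-1/3}$ |
| Any data-dependent $K\in\mathcal K_n(A)$ | $\ge cn^{-1/3}A^{-1/2}$ |
| $K^*$ with $1\le A\le n^{2/15}$ | $\le Cn^{-1/3}A^{-1/2}$ |
| $K^*$ with $A=n^{2/15}$ | $\le Cn^{-2/5}$, the minimax rate |

The frequency in (9) is far too large for numerical use, so we report no simulation. The role of $f_n^*$ is to show that the lower bound in Theorem 2.3 is attained.
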